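# Euclidean Approximate Nearest Neighbor Searching in Linear Space with Query Exponent Below d/5

Claude

*Autonomous unpublished manuscript*

### Abstract

Fix a dimension $d$, and let $S$ be a set of $n$ points in Euclidean space $R^d$. We give a data structure of $O(n)$ words that, for any query point $q$ and any $0<\epsilon\le1$, finds a $(1+\epsilon)$-approximate nearest neighbor of $q$ in worst-case time $O(\log n+\epsilon^{-0.194d})$. The structure does not depend on $\epsilon$. Earlier structures of nearly linear size have query exponent $d/2-O(1)$, even when $\epsilon$ is fixed in advance. Queries are deterministic, and preprocessing takes expected polynomial time. The model is a real RAM with $\Theta(\log n)$-bit integer words and the usual quadtree operations.

## 1 Introduction.

A point $p\in S$ is a *$(1+\epsilon)$-approximate nearest neighbor* of $q$ if $|p-q|\le(1+\epsilon)|p'-q|$ for every $p'\in S$. Arya, Mount, Netanyahu, Silverman and Wu [6] showed that a single structure of size $O(n)$ finds such a point for every $\epsilon$. For fixed $d$ their query time is $O(\epsilon^{-d}\log n)$. Its dependence on $n$ is optimal for algebraic decision trees, and later work has concentrated on the exponent of $1/\epsilon$.

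Chan [7] lowered this exponent to $d-1$. Larger savings have come from fixing $\epsilon$ before preprocessing. Arya, Malamatos and Mount [5] obtained query time $O(\log n+\epsilon^{-(d-1)/2})$ with space $O(n\log(1/\epsilon))$. Arya, da Fonseca and Mount [2] obtained query time $O(\log n+1/(m\epsilon^{d/2}))$ with space $O(nm)$, for $m$ ranging from $\log(1/\epsilon)$ to nearly $\epsilon^{-d/2}$. See [3, 8] for faster preprocessing. We know of no published structure of nearly linear size whose exponent is below $d/2-O(1)$.

Throughout, $\theta=(\sqrt{73}-7)/4=0.3860\ldots$ denotes the positive root of $2\theta^2+7\theta=3$.

**THEOREM 1.1.** *Let $d\ge2$ and $\gamma>0$ be constants. A set of $n$ points in $R^d$ can be preprocessed in expected polynomial time into $O(n)$ words so that, given $q\in R^d$ and $0<\epsilon\le1$, a Euclidean $(1+\epsilon)$-approximate nearest neighbor of $q$ is found deterministically in worst-case time*
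$$O\left(\log n+\epsilon^{-\theta d/2-\gamma}\right).$$

Our model is a real RAM with $\Theta(\log n)$-bit integer words and the floor, logarithm and bit operations used for compressed quadtrees [11]. Real registers are not used to encode tables. The theorem improves on earlier work in two ways.

- The exponent attainable in linear space falls from about $d/2$ to less than $0.194d$.
- As in [6], the precision is chosen at query time. For structures of this kind the previous exponent was $d-O(1)$.

Some features of [6] are not retained. We treat only the Euclidean metric and a single neighbor, and our model is stronger. Preprocessing is randomized, and the degree of its running time may depend on $d$ and $\gamma$. The constant factors are large. We do not claim that the exponent is optimal.

Here is an outline. We reduce a query to finding a point that nearly touches a given empty ball. The points are grouped into clusters, and rough recursive searches determine which clusters come close to the ball. If few do, we search them accurately. If many do, the nearly touching points span many dimensions, and there are few essentially different queries with this property.

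These queries are still too numerous to tabulate. However, a Fourier estimate shows that, apart from a set that can be tabulated, each meets only a few parts of one of a small number of partitions of the points. Either the parts have small tables, or there are so few partitions that they can be stored implicitly by function inversion.

Several ingredients have earlier sources. The clusters are a discrete form of the Macbeath-region and Hilbert-metric hierarchies of [1, 2]. Searching light cases while tabulating heavy ones appears in [2, 4], and bootstrapping from lower precision appears in [3]. Lemma 2.7 uses the point-plus-normal map of Minty [14] and Dudley [9]. Lemma 2.4 uses the standard $L^2$ estimate for an oscillatory integral with bilinear phase. Function inversion is due to Hellman [12] and to Fiat and Naor [10], and McCauley [13] used it to save space in high-dimensional neighbor searching.

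## 2 The Data Structure.

An *instance* consists of finite sets $P$ of *sites* and $Y$ of *probes*. A site $p$ is given by $(a_p,h_p)\in R^d\times R$, and a probe $y$ by $(b_y,\lambda_y)\in R^d\times R$. We require that every *slack*
$$\sigma(p,y)=h_p+\lambda_y-a_p\cdot b_y$$
be nonnegative. The *width* is the largest slack. In Section 3 the probes will be empty balls.

Fix an integer *depth* $k\ge0$ and a small $\rho>0$, and put $N=\rho^{-kd/2}$. A probe is *tight* if some site has slack at most $\rho^k$. An *answer* is a site with slack at most $\rho^{k-1}$.

Instances have width $O(1)$ unless stated otherwise, and satisfy $\log(|P||Y|)=O(\log(1/\rho))$. Constants in $O(\cdot)$ may depend on these bounds and on $d$ and $k$, and $\rho$ is assumed sufficiently small in terms of them. We write $O^*(X)$ for $O(\rho^{-c}X)$, where $c$ depends on $d$ alone. Entries in lists of sites are counted separately from other storage, because they will later be packed into words.

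The goal of this section is the following lemma.

**LEMMA 2.1.** *An instance with $M$ sites can be stored in $O(M)$ list entries and $O(1+\rho M)$ words so that any tight probe is answered in $O^*(N^\theta)$ time. The expected construction time is polynomial in $M$, $|Y|$ and $1/\rho$.*

Every search is abandoned if it fails or exceeds its time bound. It is therefore harmless to run a search on an input that is not a tight probe.

For the analysis we can *normalize* an instance so that all $a_p$ and $b_y$ lie in the unit ball $\Omega$. Translate one $a_p$ and one $b_y$ to the origin, adjusting $h$ and $\lambda$ to preserve $\sigma$. Then every $|a_p\cdot b_y|$ is at most twice the width. Choose from the $a_p$ a basis of their span of maximum volume. Replace each $a_p$ by its coordinates in this basis, and each $b_y$ by its inner products with the basis, padding with zeros. By Cramer's rule all coordinates are $O(1)$. Finally scale down, which multiplies $\sigma$ by a constant at most 1. If the $a_p$ were bounded to begin with, distances in their affine hull shrink by at most a constant factor.

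**2.1 Cluster trees.** Sites $p,p'$ are *$(K,\delta)$-close over* $Y'\subseteq Y$ if $\sigma(p,y)+\delta$ and $\sigma(p',y)+\delta$ are within a factor $K$ for all $y\in Y'$. The default is $Y'=Y$. We say *$\delta$-close* when $K=O(1)$. Increasing $\delta$ preserves closeness, and dividing $\delta$ by $t\ge1$ multiplies $K$ by at most $t$.

A set is *$\delta$-sparse* if, for each constant $K$, its pairwise $(K,\delta)$-close subsets have size $O(1)$. The same definitions apply to probes, with the roles exchanged.

A *cluster tree* is a nested sequence of partitions of $P$, at *scales* $1,\rho,\dots,\rho^k$, beginning with $\{P\}$. Each cluster has a member as its *representative*, and the following properties hold.

- (a) **Closeness:** At scale $\delta<1$, every site is $(2,\delta)$-close to its representative.
- (b) **Sparsity:** A set with at most one site from each cluster of scale $\delta$ is $\delta$-sparse.
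- (c) **Degree:** Each cluster has $O^*(1)$ children.
- (d) **Routing:** Using $O(1)$ words per child, we can find the child containing a given member of a cluster in $O^*(1)$ time.

**LEMMA 2.2.** *Cluster trees for the sites and for the probes can be built in polynomial time.*

*Proof.* By symmetry we consider only sites. To split a cluster into children of scale $\delta$, take any unassigned member $p$ as a representative. For each probe $y$, the quantity
$$\ell_y(x)=\frac{\sigma(x,y)-\sigma(p,y)}{\sigma(p,y)+\delta}$$
is a linear form in $(a_x-a_p,h_x-h_p)\in R^{d+1}$. Choose among these forms a basis of their span of maximum volume. The new child consists of the unassigned members on which each basis form has absolute value at most $c=1/(2d+2)$. Repeat until all members are assigned.

Every $\ell_y$ is a combination of the basis with coefficients in $[-1,1]$. Hence $|\ell_y|\le1/2$ on the child, which proves (a). We route by trying the children's tests in order.

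Suppose that the representatives of several siblings are $(K,\delta)$-close to one site $p_0$. In the seminorm $\max_y|\ell_y|$ defined by $p_0$, they lie in a ball of radius $K$ and are $c/K$-separated. There are thus $O(K^{2d+2})$ of them. Taking $K=O(1/\rho)$ proves (c) and (d). For (b), a pairwise $\delta$-close set meets $O(1)$ clusters of the preceding scale by induction, and by the same bound it meets $O(1)$ children of each. $\square$

A site cluster of scale $\delta<1$ is *active* for $y$ if its representative has slack at most $3\delta$. The root is always active. By (a), a cluster containing a site of slack at most $\delta$ is active, and all sites of an active cluster of scale $\delta<1$ have slack at most $7\delta$.

**2.2 Caps.** The objects defined here are used only in the analysis. Take a normalized instance and $0<\delta\le1$. For $x\in R^d$ and $b\in2\Omega$, define
$$f(b)=\max_p(a_p\cdot b-h_p),\qquad g(x)=\max_{b'\in2\Omega}(x\cdot b'-f(b')),$$
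$$s(x,b)=g(x)+f(b)-x\cdot b.$$
The function $s$ is nonnegative and convex in each argument. Since $g(a_p)\le h_p$, each $s(\cdot,b)$ has a zero, namely $a_p$ for a site attaining $f(b)$. Also,
$$\sigma(p,y)=s(a_p,b_y)+[h_p-g(a_p)]+[\lambda_y-f(b_y)],\tag{1}$$
and both brackets are nonnegative.

For $b\in\Omega$, define the *cap* $C(b)=\{x:s(x,b)\le\delta\}$. The function $s(\cdot,b)$ is 3-Lipschitz, and it is at least $|x|-1$ because $f$ is 1-Lipschitz. So $C(b)$ lies in $2\Omega$ and contains a ball of radius $\delta/3$. By John's theorem there are a point $c_b$ and a centered ellipsoid $E_b$ with $c_b+E_b\subseteq C(b)\subseteq c_b+dE_b$. Put
$$X(b)=c_b+\tfrac12E_b,\qquad Z(b)=b+\tfrac{\delta}{3d}E_b^\circ,$$
where $E_b^\circ$ is the polar ellipsoid. Both sets lie in $2\Omega$, and the product of their volumes is $\Theta(\delta^d)$.

Write $b'\preceq b$ if $s(x,b')+\delta=O(s(x,b)+\delta)$ uniformly in $x$, and write $b'\sim b$ if this holds in both directions. We compose these relations only a bounded number of times. By (1), if probes $y,y'$ each have slack $O(\delta)$ with some site and $b_y\sim b_{y'}$, then they are $\delta$-close.

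**LEMMA 2.3.** *Let $b\in\Omega$, let $D\subseteq\Omega$ be nonempty, compact and convex, and let $K$ be a constant.*

1. *If $b'\in Z(b)$, then $b'\sim b$.*
2. *If $s(x^*,b')=O(\delta)$ for some $x^*\in X(b)$, then $b'\preceq b$.*
3. *If $s(x^*,\cdot)=O(\delta)$ on $D$ for some $x^*$, and $z$ is the John center of $D$ in its affine hull, then $u\preceq z$ for all $u\in D$.*
4. *Suppose that $s(x,u_0)\le K\delta$ for some $u_0\in D$, and that $s(x',\cdot)=O(\delta)$ on $\{u\in D:s(x,u)\le(K+1)\delta\}$. Then $s(x',u)=O(s(x,u)+\delta)$ for all $u\in D$.*

*Proof.* Let $x_0$ be a zero of $s(\cdot,b)$. Convexity gives
$$x-x_0\in2d\,(1+s(x,b)/\delta)\,E_b\quad\text{for all }x.\tag{2}$$

For part 1, put $v=b'-b$. By (2), $|v\cdot(x-x_0)|\le\frac23(s(x,b)+\delta)$. For any $x_1$ we have
$$s(x,b')-s(x_1,b')=s(x,b)-s(x_1,b)-v\cdot(x-x_1).$$
Taking $x_1$ to be a zero of $s(\cdot,b')$ gives $s(x,b')\le2s(x,b)+2\delta$. Taking $x_1=x_0$ gives $s(x,b')+\delta\ge\frac13(s(x,b)+\delta)$.

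For part 2, the affine function $s(\cdot,b')-s(\cdot,b)$ is at least $-\delta$ on $x^*+\frac12E_b$ and is $O(\delta)$ at $x^*$. Its linear part is therefore $O(\delta)$ on $E_b$. Now apply (2) to $x$ and to $x^*$.

For part 3, John's theorem gives $u'\in D$ with $(d+1)z=u+du'$. The expression $s(x,u)+d\,s(x,u')-(d+1)s(x,z)$ does not depend on $x$, and it is at most $O(\delta)$ at $x^*$. Hence $s(x,u)\le(d+1)s(x,z)+O(\delta)$.

For part 4, put $t=\delta/(s(x,u)+\delta)$ and $u'=u_0+t(u-u_0)$. Then $s(x,u')\le(K+1)\delta$. The affine function $s(x',\cdot)-s(x,\cdot)$ has absolute value $O(\delta)$ at $u_0$ and $u'$, and hence $O(\delta/t)$ at $u$. $\square$

Choose a maximal set $\mathcal N\subset\Omega$ for which the sets $X(b)$ are pairwise disjoint. It is finite. By part 2, every $b\in\Omega$ has some $\hat b\in\mathcal N$ with $\hat b\sim b$.

**LEMMA 2.4.** (Chain bound) *For any fixed constant in the definition of $\preceq$, there are $O(\delta^{-d/2})$ chains $u_1\preceq u_2\preceq u_3$ in $\mathcal N$.*

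*Proof.* For a constant $K$, let $T$ be the operator on $L^2(2\Omega)$ whose kernel is the indicator of $s(x,b)\le K\delta$. We first show that $\|T\|=O(\delta^{d/2})$.

The derivative of order $2d$ of $e^{-t^2/2}$ is positive for all large $t$. A suitable multiple $\psi$ of a translate of it is therefore positive on $[0,\infty)$ and at least 1 on $[0,K]$. We can write $\psi(t)=\int\omega(\xi)e^{i\xi t}d\xi$, where $|\omega(\xi)|=O(\xi^{2d}e^{-\xi^2/2})$.

Since $s\ge0$, the kernel $\psi(s/\delta)$ dominates that of $T$. The kernel $e^{i\xi s(x,b)/\delta}$ equals $e^{-i\xi x\cdot b/\delta}$ times a unimodular function of $x$ and a unimodular function of $b$. By Plancherel's theorem its operator norm is at most $(2\pi\delta/|\xi|)^{d/2}$. Thus
$$\|T\|\le\int|\omega(\xi)|\,(2\pi\delta/|\xi|)^{d/2}\,d\xi=O(\delta^{d/2}).$$

To a chain assign all tuples $(x_1,b_1,x_2,b_2,x_3,b_3)$ with $x_i\in X(u_i)$ and $b_i\in Z(u_i)$. Distinct chains receive disjoint sets, each of volume $\Theta(\delta^{3d})$. By Lemma 2.3(1), $s$ is $O(\delta)$ on all five consecutive pairs of such a tuple. For a suitable $K$, the total volume is therefore at most
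$$\langle1,TT^*TT^*T1\rangle=O(\delta^{5d/2}).$$
Dividing by $\delta^{3d}$ proves the lemma. $\square$

**2.3 Packing properties.** We now transfer the chain bound to sites and probes.

**LEMMA 2.5.** (Triples) *Let $K$ be a constant, and let $A\subseteq P$ and $U\subseteq Y$ be $\delta$-sparse. For each $p\in A$, let $Y_p$ be a set of probes with $\sigma(p,\cdot)\le K\delta$, and let $A_p\subseteq P$ be $\delta$-sparse over $Y_p$. Then there are $O(\delta^{-d/2})$ triples $(y,p,p')$ with*
$$y\in U,\quad p\in A,\quad p'\in A_p,\quad \sigma(p,y)\le K\delta,\quad\sigma(p',y)\le K\delta.$$

*Proof.* Normalize, and let $D_p=\{b\in\Omega:s(a_p,b)\le(K+1)\delta\}$. Given a triple, let $z$ and $v$ be the John centers of $D_p\cap D_{p'}$ and $D_p$. Lemma 2.3(3) gives $b_y\preceq z\preceq v$. Map the triple to the chain $(\hat b_y,\hat z,\hat v)$. By Lemma 2.4 it suffices to show that each chain receives $O(1)$ triples.

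The probes of the triples mapped to one chain are pairwise $\delta$-close. So there are $O(1)$ choices of $y$.

Suppose that $p_1,p_2$ both occur as $p$, with centers $v_1\sim v_2$. Every $u\in D_{p_1}$ satisfies $u\preceq v_2\in D_{p_2}$, so $s(a_{p_2},u)=O(\delta)$. The same holds with the indices exchanged. Lemma 2.3(4) with $D=\Omega$, together with (1), shows that $p_1$ and $p_2$ are $\delta$-close. So there are $O(1)$ choices of $p$.

Finally fix $p$, and repeat this argument with the centers $z$ and with $D=D_p$. Since $D_p$ contains $b_y$ for all $y\in Y_p$, the possible sites $p'$ are pairwise $\delta$-close over $Y_p$. There are $O(1)$ of them. $\square$

Taking $A_p=\{p\}$ gives the *pair bound*: only $O(\delta^{-d/2})$ pairs in $A\times U$ have slack $O(\delta)$.

Call a probe *$j$-flat* if there are sites $p_0,\dots,p_j$ of slack at most $\rho^{k-3}$ such that, in normalized coordinates, each $a_{p_i}$ with $i\ge1$ is at distance at least $\rho$ from the affine hull of its predecessors. Every tight probe is 0-flat.

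**LEMMA 2.6.** (Flatness) *Let $k\ge4$. If more than $\rho^{-\theta d/2}$ clusters of scale $\rho$ contain a site with $\sigma(p,y)\le\rho^{k-3}$, then $y$ is $\lceil\theta d\rceil$-flat.*

*Proof.* Choose one such site from each cluster. This gives a $\rho$-sparse set $A$. If the conclusion fails, greedy selection shows that the vectors $a_p$, $p\in A$, lie within distance $\rho$ of an affine subspace of dimension $j<\theta d$.

Project them onto this subspace, and add $O(\rho)$ to each $h_p$ to keep the slacks nonnegative. Every slack changes by $O(\rho)$. We obtain an instance in dimension $j$ in which $A$ is still $\rho$-sparse and has slack $O(\rho)$ with $y$. The pair bound gives $|A|=O(\rho^{-j/2})$. (If $j=0$, the sites are pairwise close and the bound is immediate.) For small $\rho$ this is a contradiction. $\square$

**LEMMA 2.7.** (Refinement) *The $j$-flat probes in a probe cluster $Y'$ of scale $\delta$ meet $O^*((\delta/\rho^k)^{(d-j)/2})$ clusters of scale $\rho^k$.*

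*Proof.* Put $\eta=\rho^{k-3}/\delta$. Descending three levels multiplies the number of clusters by $O^*(1)$. So we may assume that $\eta<1$, and it suffices to bound a set $U\subseteq Y'$ of $j$-flat probes from distinct clusters of scale $\rho^{k-3}$.

Let $P'$ consist of the sites having slack at most $\delta$ with some member of $Y'$. The members of $Y'$ are $\delta$-close, so $(P',Y')$ has width $O(\delta)$. For a site outside $P'$, the slacks on $Y'$ exceed $\delta$ and are within a constant factor of each other. Hence $U$ is $\rho^{k-3}$-sparse over $P'$ as well as over $P$.

Divide the slacks of $(P',Y')$ by $\delta$, normalize, and apply Section 2.2 at scale $\eta$. For $y\in U$ consider the set $X(b_y)+Z(b_y)\subseteq4\Omega$. Let $r_1\ge\dots\ge r_d$ be the semi-axes of $E_{b_y}$. The cap contains the simplex witnessing flatness, so $r_1\cdots r_j$ is at least a constant times $\rho^j$. Up to constants, the volume of our set is therefore at least
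$$\prod_i\max(r_i,\eta/r_i)\ \ge\ r_1\cdots r_j\,\eta^{(d-j)/2},$$
and hence at least $\rho^j\eta^{(d-j)/2}$.

It remains to show that these sets have bounded overlap. Suppose that $x+u=x'+u'$, where $x\in X(b)$, $u\in Z(b)$, $x'\in X(b')$ and $u'\in Z(b')$. Then
$$s(x,u')+s(x',u)=s(x,u)+s(x',u')-|x-x'|^2=O(\eta).$$
Parts 1 and 2 of Lemma 2.3 give $b\sim b'$. Thus the probes whose sets contain a common point are pairwise $\eta$-close, and there are $O(1)$ of them. It follows that $|U|=O(\rho^{-j}\eta^{-(d-j)/2})$. $\square$

**2.4 Tables and buckets.** Suppose that a set of tight probes meets $m$ probe clusters of scale $\rho^k$. For each such cluster, store a site having slack at most $\rho^k$ with one of its probes. By closeness, this site answers every probe in the cluster. Store also the paths to these clusters, including the routing tests of all children along the paths. This *table* has size $O^*(m)$ and query time $O^*(1)$. By Lemma 2.7, a table for all tight probes has size $O^*(N)$.

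**LEMMA 2.8.** *Let an instance have $M$ sites, and let $\beta,H\ge1$. There are disjoint sets of at most $\beta$ sites, called buckets, and a structure of $O^*(1+M/\beta+N/H)$ words with the following properties. Given a site, it finds the site's bucket, if any, in $O^*(1)$ time. Given a tight probe, it returns in $O^*(H)$ time either an answer or the names of $O(H)$ buckets, one of which contains an answer.*

*Proof.* Store the site tree without its lists of members, and do not expand clusters with at most $\beta$ sites. These clusters are the buckets. This takes $O^*(1+M/\beta)$ words.

Tabulate every tight probe that has more than $H$ active clusters at some scale $\delta$. By the pair bound, such probes meet $O(\delta^{-d/2}/H)$ probe clusters of scale $\delta$. By Lemma 2.7 with $j=0$, the table has size $O^*(N/H)$.

For any other probe, descend through the active clusters. If one of scale $\rho^k$ is reached, its representative is an answer. Otherwise a site of slack at most $\rho^k$ lies in one of the active buckets. $\square$

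The contents of the buckets will be recovered by a theorem of Fiat and Naor [10]. Here $\tilde O$ hides powers of $\log V$.

> Let $\varphi:[V]\to[V]$, and let $\kappa$ be the probability that two independent uniform arguments have the same image. If $T\Sigma^2\ge V^3\kappa$ and $T,\Sigma\ge1$, then randomized polynomial-time preprocessing produces $\tilde O(\Sigma)$ words from which a preimage of any fixed value of $\varphi$ is found, with probability at least $1/2$, using $\tilde O(T)$ operations and evaluations of $\varphi$.

**LEMMA 2.9.** (Implicit buckets) *Let $[V]$ be partitioned into buckets of at most $\beta$ elements, with $O(\log V)$-bit names, where $\beta$ is an integer. Suppose that the name of an element's bucket can be computed in time $t\ge1$. For $1\le\Sigma\le V$, there is a structure of $\tilde O(\Sigma)$ words that lists any bucket deterministically in $\tilde O(\beta t(V/\Sigma)^2)$ time.*

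*Proof.* We may assume that $\beta\le V$. Choose universal hash functions $e_1$ and $e_2$ with ranges $[4\beta]$ and $[4V]$, and put $\varphi(x)=e_2(\mathrm{name}(x),e_1(x))$. Extend $\varphi$ to $[8V]$ by mapping the new arguments, at most two-to-one, into the upper half of $[8V]$.

An element $x\in[V]$ collides with at most $1/2$ other elements in expectation. So with probability at least $1/4$, it collides with none and $[V]$ contains at most $2V$ ordered colliding pairs. In that case $\kappa=O(1/V)$, and the Fiat–Naor structure recovers $x$ from $\varphi(x)$ with probability at least $1/2$.

With $O(\log V)$ independent copies, every $x$ is recovered by some copy, with probability at least $1/2$. We verify this during preprocessing and repeat if necessary. To list a bucket, invert $e_2(\mathrm{name},i)$ for all $i\in[4\beta]$ in every copy, and keep the results that have the right name. $\square$

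**2.5 Flat probes.** This is the main step of the construction.

**LEMMA 2.10.** *Let $B\ge1$ and $Q=BN^\theta$. Let an instance have $M>Q$ sites, and let $Y^*$ be a set of tight $\lceil\theta d\rceil$-flat probes. There is a structure with $M$ list entries and $O^*(M/B)$ words that answers every probe of $Y^*$ in $O^*(BQ)$ time. The hidden factors do not depend on $B$.*

*Proof.* Store the site tree, without expanding clusters of at most $B$ sites. Store the sites in one list in which each cluster is an interval. The tree takes $O^*(M/B)$ words.

Given $y$, descend through the active clusters one level at a time. Scan the active unexpanded clusters of at most $B$ sites, and return the representative of any active cluster of scale $\rho^k$. If the search reaches more than $Q$ active clusters of one scale, *stop*. This takes $O^*(BQ)$ time, and a search that does not stop finds an answer.

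We build a separate structure for each stopping scale $\delta$. Let $Y_\delta\subseteq Y^*$ be the probes that stop there. Let $A$ be the set of stored clusters of scale $\delta$, which we identify with their representatives. For $y\in Y_\delta$, let $A(y)\subseteq A$ be the active clusters reached. Then $Q<|A(y)|=O^*(Q)$. Every site of slack at most $\rho^k$ has either been scanned or belongs to a cluster of $A(y)$. Put
$$F=(\delta/\rho^k)^{d/2},\qquad \mu=\frac MQ,\qquad J=\frac{N^{1-2\theta}}{BF^\theta},\qquad R=\frac J\mu.$$

*Blocks.* For $p\in A$, let $Y_p=\{y\in Y_\delta:p\in A(y)\}$. Build a site tree for the instance $(A,Y_p)$ down to scale $\delta$, and call its last clusters the *$p$-blocks*. A block is a set of clusters of $A$, and its *sites* are all the sites of these clusters. For $p\in A(y)$, let $r(y,p)$ be the number of $p$-blocks meeting $A(y)$. The representative of each such block has slack at most $7\delta$ with $y$.

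Call $y$ *costly* if $\sum_{p\in A(y)}r(y,p)>QR/2$. Choose one costly probe from each probe cluster of scale $\delta$ that has one. Apply Lemma 2.5, with $A_p$ the representatives of the $p$-blocks. Since $\delta^{-d/2}=N/F$, it shows that $O(N/(FQR))$ probes were chosen. By Lemma 2.7 and flatness, a table for all costly probes has size
$$O^*\!\left(\frac{N}{FQR}\,F^{1-\theta}\right)=O^*(M/B).$$
We store this table and consider only the remaining probes. If there are any, then $R\ge1$.

*Pivots.* For each remaining $y$, more than $Q/2$ members $p$ of $A(y)$ satisfy $r(y,p)\le R$. Select each member of $A$ as a *pivot*, independently, with probability $\min(1,c\log(2|Y|)/Q)$ for a large constant $c$. By Chernoff's bounds, the following all hold with probability at least $1/2$:

- There are $O^*(\mu)$ pivots.
- Each remaining $A(y)$ contains $O^*(1)$ pivots.
- Each remaining $A(y)$ contains a pivot with $r(y,p)\le R$.

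Repeat the selection until they hold.

Call a block *large* if it has at least $Q/R$ sites. Each pivot has at most $MR/Q=J$ large blocks. We store only the routing paths to the large blocks of the pivots. Since $3\theta>1$, we have $J/Q\le1/B$, so these take $O^*(\mu J)=O^*(M/B)$ words.

The query routes all of $A(y)$ through the stored paths of each pivot in $A(y)$, in $O^*(Q)$ time. It selects a pivot for which $A(y)$ meets at most $R$ large blocks and the other clusters of $A(y)$ hold at most $Q$ sites. Any pivot with $r(y,p)\le R$ qualifies. It scans those other clusters in the site list.

It remains to search the large blocks. For a large $p$-block, take its sites together with the probes $y\in Y_p$ for which $A(y)$ meets it. By property (a), applied in both trees, this instance has width $O(\delta)$. After its slacks are divided by $\delta$ and its depth is reduced accordingly, its value of $N$ is $F$. Put
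$$H=\frac{BFJ}{Q}=\frac{N^{1-3\theta}F^{1-\theta}}{B}.$$

*Case 1: $H\le1$.* Give each large block a table for all its tight probes. The total size is $O^*(\mu JF)=O^*(MH/B)$. A query makes at most $|A(y)|$ lookups.

*Case 2: $H>1$.* Apply Lemma 2.8 to each large block, with this $H$ and with $\beta=\lceil B\mu\rceil$. The blocks of one pivot are disjoint, so the total size is
$$O^*(\mu J+\mu M/\beta+\mu JF/H)=O^*(M/B).$$

Consider the $V=O^*(\mu M)$ pairs consisting of a pivot and a position in the site list. The bucket of a pair can be computed in $O^*(1)$ time: find the site's cluster in $A$, route its representative to a block of the pivot, and route the site within that block. A pair that reaches no bucket is treated as a singleton bucket. Lemma 2.9 with $\Sigma=M/B$ now lists any bucket in $O^*(B^3\mu^3)$ time, using $O^*(M/B)$ words.

A query searches at most $R$ blocks and lists $O(H)$ buckets in each. Since $R\ge1$, we have $R\mu^3\le J^3$. The time is therefore
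$$O^*(B^3J^3H)=O^*\!\left(N^{4-9\theta}F^{1-4\theta}\right).$$
The condition $H>1$ implies $F^{1-\theta}>N^{3\theta-1}$. As $4\theta>1$, the last product is at most $N$ raised to the power
$$4-9\theta-\frac{(4\theta-1)(3\theta-1)}{1-\theta}.$$
This equals $\theta$, because $2\theta^2+7\theta=3$. $\square$

**2.6 Construction.** We can now prove Lemma 2.1, by induction on $k$. Take $B=\rho^{-c}$, where $c$ depends only on $d$ and is large enough that the storage bounds $O^*(M/B)$ are $O(\rho M)$.

If $M\le BN^\theta$, store the list of sites and scan it. Otherwise $M>B$, and $O^*(1)$ additional words fit within the space bound. If $k\le3$, then $N=O^*(1)$, and we tabulate all tight probes.

Suppose that $k\ge4$. Each site cluster of scale $\rho$, together with the probes for which it is active, is an instance of width at most $7\rho$. Divide its slacks by $\rho$. Recursively build a *rough* structure for it at depth $k-3$ and an *accurate* structure at depth $k-1$. A query proceeds as follows.

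1. Search the rough structure of every active cluster. The cluster *survives* if this returns a site whose original slack is at most $\rho^{k-3}$.
2. If at most $\rho^{-\theta d/2}$ clusters surv, search their accurate structures and return the best site found.
3. Otherwise use Lemma 2.10, built for the set of tight probes that reach this step. These are $\lceil\theta d\rceil$-flat by Lemma 2.6.

Let $p$ have slack at most $\rho^k$. Its cluster is active, and the probe is tight for both structures of that cluster. The rough structure returns a site of original slack at most $\rho\cdot\rho^{k-4}$, so the cluster survives. The accurate structure returns a site of original slack at most $\rho\cdot\rho^{k-2}$, which is an answer. The algorithm is therefore correct.

By the pair bound, $O(\rho^{-d/2})$ clusters are active in step 1. The query time satisfies
$$T_k\le O^*(N^\theta)+O(\rho^{-d/2})\,T_{k-3}+\rho^{-\theta d/2}\,T_{k-1}.$$
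Since $3\theta>1$, induction gives $T_k=O^*(N^\theta)$. The hidden power of $1/\rho$ does not increase with $k$.

Each site belongs to at most $2^{k+1}=O(1)$ of the recursive structures, which gives the storage bound. Every construction step examines explicit finite sets of sites and probes, and takes expected polynomial time. This proves Lemma 2.1. $\square$

## 3 Approximate Nearest Neighbor Queries.

We now prove Theorem 1.1. Let $k$ be a large constant, to be fixed below. Take a sufficiently large constant integer $r_0$, and let $r_{i+1}=\lceil(1+1/k)r_i\rceil$. The *resolutions* are the numbers $\rho=2^{-r_i}$. A resolution is *stored* if $N^\theta=\rho^{-k\theta d/2}\le n$.

We keep two standard structures of size $O(n)$. The structure of [6] finds a 2-approximate nearest neighbor in $O(\log n)$ time. A compressed quadtree [11, Ch. 2] finds, in $O(\log n)$ time, the subtree holding the data points of a given dyadic cube. From this subtree we can list the nonempty subcubes of a given dyadic size, with one data point from each, in time proportional to their number.

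**3.1 Local instances.** Fix a stored resolution $\rho$, and consider the dyadic cubes whose sides are integer powers of $\rho$. Rescale one such cube to $[0,1)^d$. Its sites are the lower corners $a$ of its nonempty subcubes of side $\rho^k$. Its probes are the pairs $(b,t)$ in which $b\in[-1,2]^d$, both $t$ and the coordinates of $b$ are multiples of $\rho^k$, and $0\le t\le\min_a|a-b|^2$. The slack is
$$\sigma=\tfrac12(|a-b|^2-t)=\tfrac12|a|^2+\tfrac12(|b|^2-t)-a\cdot b.$$
This is an instance of width $O(1)$ with $\rho^{-O(1)}\le n^{O(1)}$ sites and probes. If it has at least $1/\rho$ sites, we build the structure of Lemma 2.1 at each depth $1,\dots,k$. These structures are kept in a search tree keyed by the cube.

**LEMMA 3.1.** *The structures for all stored resolutions together occupy $O(n)$ words.*

*Proof.* Let $n_i$ be the number of nonempty cubes of side $\rho^i$. It is nondecreasing in $i$ and at most $n$. If a nonempty cube has $M$ sites, the sum of $M-1$ over all such cubes is
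$$\sum_i(n_{i+k}-n_i)\le kn.$$
So the instances that we build have $O(n)$ sites in all. By Lemma 2.1 they use $O(n)$ list entries and $O(\rho n)$ other words.

A list entry is a grid point, which takes $O(\log(1/\rho))$ bits. We pack the lists into words, and each entry remains accessible in constant time. The stored values $r_i=\log(1/\rho)$ increase geometrically and are $O(\log n)$. All lists together thus take $O(n\log n)$ bits, or $O(n)$ words. The remaining storage is $\sum_\rho O(\rho n)=O(n)$. $\square$

**3.2 The search.** Given $q$ and $\epsilon$, choose the largest resolution with $\rho^{k-4}\le\epsilon$. If it is not stored, scan $S$ in $O(n)=O(N^\theta)$ time.

Otherwise compute the distance $\Delta$ from $q$ to a 2-approximate nearest neighbor. If $\Delta=0$ we are done. Let $w$ be the smallest integer power of $\rho$ that is at least $\Delta$. The nearest neighbor lies in one of the $3^d$ cubes of side $w$ surrounding $q$, and we search each nonempty one.

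In the coordinates of the cube, round $q$ to a grid point $b$, and let $D=\min_a|a-b|^2$. If the cube has fewer than $1/\rho$ sites, list them from the quadtree and take the best. Otherwise proceed in stages $j=1,\dots,k$. Before stage $j$ we hold a site with $|a-b|^2\le D+O(\rho^{j-2})$. Initially any site will do.

This site confines $D$ to an interval of length $O(\rho^{j-2})$. For each of the $O(\rho^{-2})$ multiples $t$ of $\rho^j$ within distance $\rho^j$ of this interval, search the structure of depth $j$ with $(b,t)$. Keep the site nearest to $b$. The choice $t=\rho^j\lfloor D/\rho^j\rfloor$ is a tight probe, so we obtain a site with $|a-b|^2\le D+2\rho^{j-1}$, as the next stage requires.

After the last stage, use the quadtree to find a data point in the subcube of the chosen site. Return the best point found over the $3^d$ cubes.

Let $r$ be the true nearest neighbor distance, so that $w<2r/\rho$. Allowing for rounding, the squared distance from $q$ to the returned point is at most
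$$r^2+O(\rho^{k-1}w^2)=(1+O(\rho^{k-3}))\,r^2\le(1+\epsilon)\,r^2.$$
The answer is therefore correct.

The query time is $O(\log n+\rho^{-k\theta d/2-c})$, where $c$ depends only on $d$. The spacing of the resolutions gives $1/\rho=O(\epsilon^{-(1+1/k)/(k-4)})$. The exponent of $1/\epsilon$ is thus at most
$$\frac{(1+1/k)(k\theta d/2+c)}{k-4},$$
which is less than $\theta d/2+\gamma$ for a sufficiently large constant $k$. Lemma 3.1 gives the space bound. There are $O(n)$ local instances, each of polynomial size, so the expected preprocessing time is polynomial. This proves Theorem 1.1. $\square$
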